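# The Preconditioner Can Decide Strong Convergence of CQ Algorithms for Split Feasibility Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pre-conditioning CQ algorithms are known to converge weakly. We ask whether their strong convergence depends on the preconditioner. Let $\mathcal B$ be a σ-compact family of pairwise non-proportional preconditioners on an infinite-dimensional real Hilbert space, and let $\mathcal F$ be any $F_\sigma$ subset of $\mathcal B$. We construct one split feasibility problem, with a unique solution, on which the algorithm converges strongly from all initial points when the preconditioner lies in $\mathcal B\setminus\mathcal F$, and only weakly from an open set of initial points when it lies in $\mathcal F$. The same problem serves for constant stepsizes and for the double inertial method with self-updated stepsizes of Zhang and Ma. For the basic constant-step method in a separable space, no other subsets of $\mathcal B$ can occur. In particular, an arbitrarily small rank-one change of the preconditioner can create or destroy strong convergence.

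**Keywords:** split feasibility problem; CQ algorithm; preconditioner; double inertial steps; strong convergence

**MSC:** 47J25; 47H09; 65K10; 90C25

## 1. Introduction

Throughout, $H$ is an infinite-dimensional real Hilbert space. Let $A:H\to H_2$ be a bounded linear operator into a real Hilbert space, and let $C\subset H$ and $Q\subset H_2$ be closed and convex. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$\Omega=\{x\in C: Ax\in Q\}.$$
Put $U(x)=\frac12\|(I-P_Q)Ax\|^2$, so that $\nabla U=A^*(I-P_Q)A$. Byrne's CQ algorithm [2] is the projected gradient method for $U$ on $C$, and López et al. [3] equipped it with a self-adaptive stepsize. Pre-conditioning versions [4,5] use the inner product $\langle Bx,y\rangle$ of a positive invertible operator $B$. For $A\neq0$, the basic scheme is
$$x_{n+1}=P_C^B\big(x_n-\Gamma_B B^{-1}\nabla U(x_n)\big),\qquad \Gamma_B=\kappa_{\min}(B)/\|A\|^2, \tag{1}$$
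in the notation of Section 2. Building on [5,6], Zhang and Ma [7] proved weak convergence of the double inertial scheme
$$\begin{cases}v_n=x_n+u_n(x_n-x_{n-1}),\quad s_n=x_n+q_n(x_n-x_{n-1}),\\ y_n=P_C^B(v_n-\Gamma_nB^{-1}\nabla U(v_n)),\\ x_{n+1}=(1-\alpha_n)s_n+\alpha_n(y_n-\gamma_nB^{-1}\nabla U(y_n)),\end{cases} \tag{2}$$
whose stepsizes $\Gamma_n,\gamma_n$ are computed from the iterates.

For $A=B=I$, scheme (1) is the method of alternating projections, and Hundal [8] showed that it need not converge strongly; see also [9]. Bauschke and Tung recently gave a simpler family of examples [10] and showed that no nonnegative momentum coefficients repair them [11]. Bùi, Luo and Wang [12] used Hundal's sets to show that the Douglas–Rachford algorithm can fail as well.

In all these works the inner product is fixed. The usual sufficient conditions for strong convergence, such as bounded regularity or bounded compactness [13], are unaffected by an equivalent change of inner product. One might therefore expect a preconditioner to influence only the speed of convergence.

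**Question:** *For a fixed SFP, can strong convergence of (1) or (2) depend on $B$? If so, for which sets of preconditioners can it fail?*

Our contributions are the following.

- Within any σ-compact family of pairwise non-proportional preconditioners, every $F_\sigma$ subset is the exact failure set of some SFP, simultaneously for (1) and (2) (Theorem 1). One may take $A=I$ and a half-space $Q$.
- For (1) in a separable space, the failure set of a consistent SFP is always $F_\sigma$. This completes the characterization on such families (Theorem 2).
- Two preconditioners make (1) strongly convergent on the same problems if and only if they are proportional (Example 1).

To our knowledge, dependence on the preconditioner was not known even for a single pair of preconditioners. There is a finite-dimensional analogue for residual curves of GMRES in two inner products [14].

Several ingredients have earlier sources. Rotation through successive orthogonal directions goes back to [15,16], and lifting by a rapidly decreasing height is Hundal's device [8]. Our comparison curves are approximate solutions of Moreau's sweeping process [17] and are related to the steepest descent curves of [18]. Counterexamples built from prescribed nested level sets appear in [19], and the inertial energy is that of [6,7,20]. The new ingredient is a motion that records the $B$-length of a fixed vector in an angle, while moving arbitrarily little along that vector.

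Section 2 collects the tools. Section 3 contains the construction and both theorems, and Section 4 gives examples.

## 2. Preliminaries

We write $\rightharpoonup$ and $\to$ for weak and strong convergence, and $a_+=\max\{a,0\}$.

**Definition 1.** A *preconditioner* is a bounded self-adjoint operator $B$ on $H$ with $\kappa_{\min}(B):=\inf_{\|x\|=1}\langle Bx,x\rangle>0$. The set $\mathcal P$ of preconditioners carries the operator norm topology. We put $\langle x,y\rangle_B=\langle Bx,y\rangle$, with norm $\|\cdot\|_B$ and metric projection $P_C^B$.

A set is σ-compact, respectively $F_\sigma$, if it is a countable union of compact, respectively closed, sets. Countable subsets of $\mathcal P$ are σ-compact, and so are continuous images of open or closed subsets of $\mathbb R^d$.

**Lemma 1** ([21]). *The map $P_C^B$ is nonexpansive for $\|\cdot\|_B$, and $\langle x-P_C^Bx,z-P_C^Bx\rangle_B\le0$ for $z\in C$. For every real $\alpha$,*
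$$\|(1-\alpha)x+\alpha y\|_B^2=(1-\alpha)\|x\|_B^2+\alpha\|y\|_B^2-\alpha(1-\alpha)\|x-y\|_B^2 .$$

**Definition 2.** Let $[\cdot,\cdot]$ be an inner product with norm $|\cdot|$. Let $\varphi_0,\varphi_1$ be linearly independent, $\varphi(s)=(1-s)\varphi_0+s\varphi_1$, and $m\ge0$. The curve $z(s)=m\varphi(s)/|\varphi(s)|$, $0\le s\le1$, is a *turn* from the direction $\varphi_0$ to the direction $\varphi_1$.

**Lemma 2.** *A turn satisfies $[\dot z,z]=0$ and $[\dot z(s),\varphi(s')]\ge0$ for $s'\ge s$. Moreover, $\dot z(s)$ is a nonnegative combination of*
$$\tau_0=\varphi_1-\frac{[\varphi_0,\varphi_1]}{|\varphi_0|^2}\varphi_0,\qquad \tau_1=\frac{[\varphi_0,\varphi_1]}{|\varphi_1|^2}\varphi_1-\varphi_0 .$$

**Proof.** Differentiation gives
$$|\varphi|^3\dot z=m\big(|\varphi|^2\dot\varphi-[\varphi,\dot\varphi]\varphi\big)=m\big((1-s)|\varphi_0|^2\tau_0+s|\varphi_1|^2\tau_1\big).$$
Hence $[\dot z,\varphi]=0$, and $[\dot z(s),\varphi(s')]=(s'-s)[\dot z(s),\dot\varphi]\ge0$ by the Cauchy–Schwarz inequality. □

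**Lemma 3.** *Let $\mathcal B\subset\mathcal P$ be σ-compact, with no two distinct members proportional. There are a unit vector $e_0$, an orthonormal sequence $(e_n)_{n\ge1}$ in $H_0=e_0^\perp$, and a continuous $\sigma:\mathcal B\to(0,\infty)$ such that the inner products $(x,y)_B=\langle x,y\rangle_B/\sigma(B)$, with norms $|\cdot|_B$, have the following properties.*

*(i) For distinct $B,B'\in\mathcal B$ there is $p\in H_0$ with $|p|_B\ne|p|_{B'}$.*

*(ii) Let $\mathcal A\subset\mathcal B$ be compact, $Y\subset H$ a finite-dimensional subspace, and $\delta>0$. Every subsequence of $(e_n)$ has a further subsequence whose closed span $X$ satisfies*
$$|(x,x')_B-\langle x,x'\rangle|\le\delta\|x\|\|x'\|,\qquad |(x,y)_B|\le\delta\|x\|\|y\| \tag{3}$$
*for all $x,x'\in X$, $y\in Y$ and $B\in\mathcal A$.*

**Proof.** The compact operators of the form $B-cB'$, with $B,B'\in\mathcal B$ and $c>0$, form a σ-compact set. A norm-compact set of compact operators maps each ball into a totally bounded set. The union of the ranges of these operators is therefore meagre, and we choose a unit vector $e_0$ outside it.

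Suppose that $D=B-cB'$ satisfies $\langle Dp,p\rangle=0$ on $H_0$. By polarization, $DH_0\subset\mathbb Re_0$. Thus $D$ has finite rank, so $e_0\notin\operatorname{ran}D$ and $DH_0=\{0\}$. Self-adjointness gives $\operatorname{ran}D\subset\mathbb Re_0$, whence $D=0$. This proves (i) for any positive $\sigma$.

Take an orthonormal sequence in $H_0$. The functions $B\mapsto\langle Be_n,e_n\rangle$ are 1-Lipschitz and $\mathcal B$ is separable. After a diagonal extraction they converge on $\mathcal B$ to a 1-Lipschitz function $\sigma\ge\kappa_{\min}$. Then $(e_n,e_n)_B\to1$ and $(e_n,y)_B\to0$, uniformly for $B\in\mathcal A$ and $y$ in any compact set. We can thus select a subsequence term by term so that
$$\sum_{n,n'}|(e_n,e_{n'})_B-\langle e_n,e_{n'}\rangle|\le\delta,\qquad\sum_n|(e_n,y)_B|\le\delta\|y\|$$
for $B\in\mathcal A$ and $y\in Y$. This gives (3). □

## 3. Strong Convergence and Its Failure

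We treat a scheme that contains both (1) and (2).

---

**Algorithm 1** Pre-conditioning CQ scheme

**Step 0.** Choose $B\in\mathcal P$, $R\in\{I,P_C^B\}$ and $x_0,x_1\in H$.

**Step 1.** For $n\ge1$, compute $v_n,s_n,y_n$ as in (2), and set
$$w_n=R\big(y_n-\gamma_nB^{-1}\nabla U(y_n)\big),\qquad x_{n+1}=(1-\alpha_n)s_n+\alpha_nw_n .$$

---

Put $h_n=(1-\alpha_n)q_n+\alpha_nu_n$. Our assumptions are as follows.

**(P₁)** $\mathcal B\subset\mathcal P$ is nonempty and σ-compact, no two distinct members are proportional, and $\mathcal F$ is an $F_\sigma$ subset of $\mathcal B$.

**(P₂)** $0<\underline\Gamma\le\Gamma_n\le\overline\Gamma<\infty$, with bounds independent of $x_0,x_1$. Whenever $\nabla U(y_n)\neq0$, we have $0\le\gamma_n\le4U(y_n)/\|B^{-1}\nabla U(y_n)\|_B^2$.

**(P₃)** The sequences $u_n,q_n,\alpha_n$ are fixed in advance. Either $u_n=q_n=0$ and $\alpha_n=1$ for all $n$, or $h_n$ is non-decreasing and, for some $\vartheta>1$,
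$$0\le u_n\le1,\quad 0\le q_n\le q_{n+1}\le q<\tfrac{3+2\vartheta-\sqrt{8\vartheta+17}}{2\vartheta},\quad 0<\alpha_n\le\alpha_{n+1}\le\tfrac1{1+\vartheta}.$$

**Remark 1.** The second alternative in (P₃) is the inertial hypothesis of [7]. The stepsizes of [7] also satisfy (P₂). In the notation of that paper, its Lemma 6 and update rule give $\min\{\delta/\|A\|^2,\Gamma_1\}\le\Gamma_n\le\Gamma_1\prod_k\phi_k<\infty$, while $\gamma_n=tU(y_n)/\|B^{-1}\nabla U(y_n)\|_B^2$ with $0<t<2$. As in the convergence proof there, $P_Q$ is the ordinary projection. We shall have $A=I$, so the compatibility condition $A^*\tilde E=B^{-1}A^*$ of [7] holds with $\tilde E=B^{-1}$. We disregard stopping rules.

Fix the objects of Lemma 3, and put
$$\ell(x)=\langle x,e_0\rangle,\qquad A=I,\qquad Q=\{x:\ell(x)\le0\}.$$
Then $\nabla U(x)=\ell(x)_+e_0$. The letter $M$ denotes positive constants depending only on $B$, the data in (P₂)–(P₃), and a bound for $\|x_0\|,\|x_1\|$. Define
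$$\beta_n=\tfrac{1-\alpha_n}{\alpha_n}(1-q_n),\qquad G_n=(1-\alpha_n)q_n(1+q_n)+\alpha_nu_n(1+u_n)+q_n\beta_n,$$
$$\Lambda_n(z)=\|x_n-z\|_B^2-h_n\|x_{n-1}-z\|_B^2+G_n\|x_n-x_{n-1}\|_B^2,$$
$$D_n=\|x_{n+1}-x_n\|_B^2+\|y_n-v_n\|_B^2+\ell(y_n)^2 .$$
Under (P₃), $G_n$ is bounded and $\bar h:=\sup h_n<1$. We first extend the usual energy estimate to points that only approximately solve the SFP.

**Lemma 4.** *Assume (P₂)–(P₃), $\ell\ge0$ on $C$, and $C\cap Q=\{0\}$. Then*
$$\Lambda_{n+1}(z)\le\Lambda_n(z)-M^{-1}D_n+M\ell(z)^2,\qquad z\in C. \tag{4}$$
*Moreover, $\|x_n\|\le M$, $\sum D_n\le M$, $\lim\|x_n\|_B$ exists, and $x_n\rightharpoonup0$.*

**Proof.** Put $\varkappa=\langle B^{-1}e_0,e_0\rangle$, so that $\ell(x)^2\le\varkappa\|x\|_B^2$. By (P₂), $\gamma_n\varkappa\le2$ unless $\ell(y_n)=0$. Let
$$E_n=\|y_n-v_n\|_B^2+2\Gamma_n\ell(v_n)_+\ell(y_n).$$
Lemma 1 yields
$$\|y_n-z\|_B^2\le\|v_n-z\|_B^2-E_n+2\Gamma_n\ell(v_n)_+\ell(z),$$
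$$\|w_n-z\|_B^2\le\|y_n-z\|_B^2+2\gamma_n\ell(y_n)\ell(z).$$
Since $\ell(y_n)\ge0$,
$$\ell(v_n)_+^2+\ell(y_n)^2\le\varkappa\|y_n-v_n\|_B^2+2\ell(v_n)_+\ell(y_n)\le ME_n .$$
Young's inequality therefore gives
$$\|w_n-z\|_B^2\le\|v_n-z\|_B^2-\tfrac12E_n+M\ell(z)^2. \tag{5}$$
Next,
$$\|x_{n+1}-z\|_B^2=(1-\alpha_n)\|s_n-z\|_B^2+\alpha_n\|w_n-z\|_B^2-\tfrac{1-\alpha_n}{\alpha_n}\|x_{n+1}-s_n\|_B^2,$$
$$\|x_{n+1}-s_n\|_B^2\ge(1-q_n)\big(\|x_{n+1}-x_n\|_B^2-q_n\|x_n-x_{n-1}\|_B^2\big).$$
Insert (5), expand $\|s_n-z\|_B^2$ and $\|v_n-z\|_B^2$ by Lemma 1, and use $h_{n+1}\ge h_n$. We obtain
$$\Lambda_{n+1}(z)\le\Lambda_n(z)-(\beta_n-G_{n+1})\|x_{n+1}-x_n\|_B^2-\tfrac{\alpha_1}2E_n+M\ell(z)^2 .$$

Without inertia, $\beta_n=G_{n+1}=0$ and $\|x_{n+1}-x_n\|_B^2\le ME_n$. With inertia, $\beta_n\ge\beta_{n+1}$, so $\beta_n-G_{n+1}$ is at least the value at $\alpha=\alpha_{n+1}$ of
$$\tfrac{1-\alpha}{\alpha}(1-q)^2-(1-\alpha)q(1+q)-2\alpha .$$
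This expression decreases in $\alpha$. At $\alpha=1/(1+\vartheta)$ it equals
$$\frac{\vartheta^2q^2-(2\vartheta^2+3\vartheta)q+\vartheta^2+\vartheta-2}{1+\vartheta}>0 .$$
Thus (4) holds in both cases.

Taking $z=0$ gives $\|x_n\|_B^2\le\bar h\|x_{n-1}\|_B^2+\Lambda_1(0)$, so $\|x_n\|\le M$. Hence $\Lambda_n(0)\ge-M$ converges and $\sum D_n\le M$. Since $\Lambda_n(0)-(1-h_n)\|x_n\|_B^2\to0$, the norms converge. Finally, $x_n-y_n\to0$ and $\ell(y_n)\to0$, so every weak cluster point lies in $C\cap Q$. □

The next lemma turns a nested sequence of convex sets into an SFP.

**Lemma 5.** *Let $K_0\supset K_1\supset\cdots$ be closed convex subsets of $\{x\in H_0:\|x\|\le2\}$ with $\bigcap K_i=\{0\}$. There is a bounded closed convex set $C$, with $\ell\ge0$ on $C$ and $C\cap Q=\{0\}$, having the following property.*

*Fix $B\in\mathcal P$, data satisfying (P₂)–(P₃), and a bound for $\|x_0\|,\|x_1\|$. There is a summable sequence $\varepsilon_i\ge0$ such that every corresponding orbit admits indices $n_1<n_2<\cdots$ and points $\xi_i\in K_i$ with $\xi_i-x_{n_i}\to0$ and*
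$$\|\xi_{i+1}-z\|_B^2\le\|\xi_i-z\|_B^2+\varepsilon_i,\qquad z\in K_{i+1}, \tag{6}$$
$$\|\xi_i-z\|_B^2\le M\big(\|x_0-z\|^2+\|x_1-z\|^2+2^{-i}\big),\qquad z\in K_i. \tag{7}$$

**Proof.** Set $\lambda_0=T_0=1$. Recursively choose integers $T_i\ge T_{i-1}+4^i\lambda_{i-1}^{-2}$, and put $\lambda_i=2^{-i}T_i^{-1/2}$. Then $\lambda_i\downarrow0$. Let
$$C=\overline{\operatorname{conv}}\bigcup_{i\ge0}(K_i+\lambda_ie_0).$$
For $i\ge1$ we have
$$\operatorname{dist}(y,K_i)\le3\ell(y)/\lambda_{i-1},\qquad y\in C. \tag{8}$$
By convexity, it suffices to check this for $y\in K_j+\lambda_je_0$. The distance is then at most $\lambda_j$ if $j\ge i$, and at most $\|y\|\le3$ if $j<i$. As $0\in C$, (8) also gives $C\cap Q=\{0\}$.

Since $\sum D_n\le M$, there is $n_i\in(T_{i-1},T_i]$ with $D_{n_i-1}+D_{n_i}\le M4^{-i}\lambda_{i-1}^2$. Put $\xi_i=P_{K_i}y_{n_i}$. By (8), both $x_{n_i}$ and $x_{n_i-1}$ lie within $M2^{-i}$ of $\xi_i$. Therefore
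$$\big|\Lambda_{n_i}(z')-(1-h_{n_i})\|\xi_i-z\|_B^2\big|\le M2^{-i}\quad\text{if }\|z\|\le2,\ \|z'-z\|\le2^{-i}.$$

For $z\in K_i$, take $z'=z+\lambda_ie_0\in C$. Summing (4) and using $T_i\lambda_i^2=4^{-i}$ gives
$$\Lambda_{n_i}(z')\le\Lambda_n(z')+M4^{-i},\qquad1\le n\le n_i .$$
The choice $n=1$ proves (7). For $i\ge2$, the choice $n=n_{i-1}$ proves (6) with the summable errors $\varepsilon_{i-1}=M(2^{-i}+h_{T_i}-h_{T_{i-2}})$. □

We shall design the sets $K_i$ in stages. Up to small errors, stage $k$ will multiply the size of an orbit by a factor $\chi_k(B)\le1$. We choose these factors first.

**Definition 3.** A *test* consists of a compact set $\mathcal A\subset\mathcal B$, an operator $\hat B\in\mathcal A$, a number $\epsilon\in[0,\frac12]$, and *probes* $p_1,\dots,p_N\in H_0$ with $|p_j|_B\le\frac12$ for all $B\in\mathcal A$. Put $\theta_j(B)=\arctan\sqrt{1+|p_j|_B^2}$. The *factor* $\chi(B)\in(0,1]$ of the test is defined by
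$$\chi(B)^2=1-\frac{\Big(\frac1N\sum_j\cos\big(\theta_j(B)-\theta_j(\hat B)\big)-1+\epsilon\Big)_+^2}{2+2(1-\epsilon)^2}. \tag{9}$$

Repeating the whole list of probes does not change $\chi$.

**Lemma 6.** *Under (P₁), there is a sequence of tests, with sets $\mathcal A_k$ and factors $\chi_k$, such that each $B\in\mathcal B$ lies in $\mathcal A_k$ for all large $k$, and:*

*(i) if $B\in\mathcal F$, then $\chi_k(B)=1$ for all large $k$;*

*(ii) if $B\in\mathcal B\setminus\mathcal F$, then $\prod_{k\ge k_0}\chi_k(B)=0$ for every $k_0$.*

**Proof.** Write $\mathcal B=\bigcup\mathcal B_n$ with increasing nonempty compact sets, and $\mathcal F=\bigcup\mathcal F_l$ with increasing relatively closed sets. Let $\Psi_l=\min\{1,\operatorname{dist}(\cdot,\mathcal F_l)\}$, with $\Psi_l=1$ if $\mathcal F_l=\emptyset$. Enumerate the pairs of integers $l\ge1$, $m\ge0$. For the $n$th pair put
$$\mathcal S_n=\{B\in\mathcal B_n:2^{-m-1}\le\Psi_l(B)\le2^{-m}\},$$
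$$\mathcal O_n=\{B\in\mathcal B:2^{-m-2}<\Psi_l(B)<2^{-m+1}\}.$$
If $B\notin\mathcal F$, every $\Psi_l(B)$ is positive, so $B$ lies in infinitely many $\mathcal S_n$. If $B\in\mathcal F$, only finitely many $\Psi_l(B)$ are positive, so $B$ lies in only finitely many $\mathcal O_n$.

Fix $n$ and $\hat B\in\mathcal S_n$. By Lemma 3(i) and compactness, there are finitely many $p_j\in H_0$ such that each $B\in\mathcal B_n\setminus\mathcal O_n$ has $|p_j|_B\ne|p_j|_{\hat B}$ for some $j$. Scale them so that $|p_j|_B\le\frac12$ on $\mathcal A=\mathcal B_n$. The average in (9) is then bounded away from $1$ on $\mathcal B_n\setminus\mathcal O_n$. For small $\epsilon>0$ we thus have $\chi=1$ on that set, while $\chi(\hat B)<1$.

By continuity of the factors and compactness of $\mathcal S_n$, some finite list of such tests, with repetitions, has product at most $\frac12$ on $\mathcal S_n$. If $\mathcal S_n=\emptyset$, use one test with $\mathcal A=\mathcal B_n$ and $\epsilon=0$. Concatenating these lists proves the lemma. □

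We now associate curves with the $k$th test, which has $N=N_k$ probes. They use a *frame* of orthonormal vectors
$$g,\quad a_j,\ b_j,\ c_j,\ d_j\qquad(1\le j\le N).$$
Frames of different stages are mutually orthogonal. Their position in $H_0$ will be fixed after Lemma 7. Put
$$f_k=2^{-1/2}\Big(g+N^{-1/2}\sum_ja_j\Big).$$

For the moment, a point is a formal sum $z=\bar z+\zeta_z$ of a frame part and a probe part. On such sums we use the inner product
$$[z,w]_B=\langle\bar z,\bar w\rangle+(\zeta_z,\zeta_w)_B .$$

For $B\in\mathcal A_k$ and $r\in[0,1]$, the *stage-$k$ curve with data $(B,r)$* is defined on $[k,k+1]$ and starts at $rf_k$. Put $m=r/\sqrt{2N}$. Divide $[k,k+1]$ into $3N+2$ equal intervals, one for each move below, each affinely parametrized by $s\in[0,1]$.

For $j=1,\dots,N$ in succession, perform three turns with respect to $[\cdot,\cdot]_B$, keeping all other summands fixed.

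- **(M1)** Turn the summand $ma_j$ from the direction $a_j$ to $b_j+c_j+p_j$. It becomes $m\cos\theta_j(B)\,(b_j+c_j+p_j)$.
- **(M2)** Turn the summand $m\cos\theta_j(B)\,(b_j+p_j)$ from the direction $b_j+p_j$ to $b_j+d_j$.
- **(M3)** Turn the resulting summand from the direction $b_j+d_j$ to $d_j$. It becomes $m\sin\theta_j(B)\,d_j$.

The curve has now recorded the $B$-lengths of the probes in the point
$$z'=\tfrac r{\sqrt2}\big(g+W(B)\big),\qquad W(B)=N^{-1/2}\sum_j\big(\cos\theta_j(B)\,c_j+\sin\theta_j(B)\,d_j\big).$$
Let $\nu$ be the unit vector in the direction of $W(\hat B)-(1-\epsilon)g$. The last two moves are as follows.

- **(M4)** $z=z'-(\langle\nu,z'\rangle-1+s)_+\,\nu$. Call the endpoint $z''$.
- **(M5)** $z=\cos(\pi s/2)\,z''+\sin(\pi s/2)\,\|z''\|f_{k+1}$.

By (9), $\|z''\|^2=r^2-\langle\nu,z'\rangle_+^2=r^2\chi_k(B)^2$. Thus
$$z(k)=rf_k,\qquad z(k+1)=r\chi_k(B)f_{k+1},\qquad\|\bar z(t)\|\le1. \tag{10}$$

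During (M1) and (M2) with index $j$, the probe part is $\eta p_j$ with $0\le\eta\le m$, since $\eta$ is at most the $b_j$-coordinate. During the other moves the probe part is zero.

We also have $\cos\theta_j(B),\sin\theta_j(B)\ge\frac12$. Move (M4) does not decrease the $g$-coordinate, and it decreases each $c_j$- and $d_j$-coordinate by at most $m\epsilon\le m/2$. Hence all frame coordinates remain nonnegative.

The key property is that each curve moves towards all later points of all curves, including curves with other data.

**Lemma 7.** *Let $z$ be a stage-$k$ curve with data $(B,r)$. For almost every $t\in[k,k+1]$,*
$$[\dot z(t),w-z(t)]_B\ge0$$
*whenever $w$ is the value of any curve at any time $t'\ge t$. Here the probe part of $w$ is discarded if that curve belongs to a later stage.*

**Proof.** Suppose first that $t$ lies in (M1), (M2) or (M3) with index $j$. The moving summand and its velocity are orthogonal to the rest of $z$, so $[\dot z,z]_B=0$.

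If $t'$ lies in the same move, then $w$ is a nonnegative multiple of $\varphi(s')$, with $s'\ge s$, plus a vector orthogonal to $\varphi_0$ and $\varphi_1$. Lemma 2 applies.

Otherwise it suffices to show that $[\tau_0,w]_B$ and $[\tau_1,w]_B$ are nonnegative. Let $w_a,w_b,w_c,w_d$ be the coordinates of $\bar w$ along $a_j,b_j,c_j,d_j$. Put $\omega=|p_j|_B^2$ and $\psi=(p_j,\zeta_w)_B$. The two quantities are:

| Move containing $t$ | $[\tau_0,w]_B$ | $[\tau_1,w]_B$ |
|---|---|---|
| (M1) | $w_b+w_c+\psi$ | $-w_a$ |
| (M2) | $w_d+(\omega w_b-\psi)/(1+\omega)$ | $(w_d-w_b)/2-\psi$ |
| (M3) | $(w_d-w_b)/2$ | $-w_b$ |

We always have $w_a=0$, and there are four possibilities for $t'$.

1. It lies in (M2) with index $j$. Only the first row matters, and $\psi\ge0$.
2. It lies in (M3) with index $j$. Only the first two rows matter, and $\psi=0$, $w_d\ge w_b\ge0$.
3. It lies in a turn of stage $k$ with a larger index. Let $m'$ be the value of $m$ for the curve through $w$. Then $w_b=0$ and $w_c,w_d\ge m'/2$. Also $|\psi|\le m'/4$, because every probe of this stage has $|\cdot|_B$-norm at most $\frac12$.
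4. It is later still. Then $w_b=\psi=0$ and $w_c,w_d\ge0$.

In each case the relevant entries are nonnegative.

If $t$ lies in (M4), then either $\dot z=0$, or $\dot z$ is a negative multiple of $\nu$ and $\langle\nu,z\rangle=1-s$. Every later $w$ satisfies $\langle\nu,w\rangle\le1-s$, which gives the claim.

If $t$ lies in (M5), then $\langle\dot z,z\rangle=0$, and $\dot z$ is a positive multiple of
$$-\sin(\pi s/2)\,z''+\cos(\pi s/2)\,\|z''\|f_{k+1}.$$
For $w$ in the same move, the inner product of this vector with $w$ is at least $\|z''\|\|w\|\sin(\pi(s'-s)/2)\ge0$. For $w$ in a later stage, $\bar w\perp z''$ and $\langle\bar w,f_{k+1}\rangle\ge0$. □

Next we place the frames in $H_0$. Put $\delta_0=1$, and for $k=1,2,\dots$ make the following choices in order.

1. Repeat the probes of the $k$th test until $N_k^{-1/2}\max_j\|p_j\|\le\delta_{k-1}$. All probe parts in stage $k$ then have norm at most $\delta_{k-1}$.
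2. Let $L_k\ge1$ bound $\|\dot{\bar z}\|+\|\dot\zeta_z\|$ for all stage-$k$ curves. The formulas above give such a bound, independent of the position of the frames and of $N_{k+1}$. Choose an integer $J_k$ with
$$\delta_k:=L_k/J_k\le\min\{\delta_{k-1},\,2^{-k}/L_k\}.$$
3. Let $Y_k$ be the span of the probes of stages $\le k$ and the frames of stages $<k$. Apply Lemma 3(ii), with $\mathcal A_k,Y_k,\delta_k$, to the unused terms of the previously chosen subsequence. Take the first $4N_k+1$ terms of the new subsequence as the $k$th frame.

Let $X_k$ be the closed span of the frames of stages $\ge k$. Then (3) holds for $X_k,Y_k,\mathcal A_k,\delta_k$.

From now on, formal sums are read as sums in $H_0$. Define
$$K(t)=\overline{\operatorname{conv}}\{\text{values of all curves at times}\ge t\},\qquad t\ge1 .$$
These sets decrease, contain $0$, and lie in the ball of radius $2$. Every point of $K(k)$ is within $\delta_{k-1}$ of $X_k$, so $\bigcap_tK(t)=\{0\}$.

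Divide each $[k,k+1]$ into $J_k$ equal parts to obtain a grid $1=t_0<t_1<\cdots$. Put $K_i=K(t_i)$, define $i(k)$ by $t_{i(k)}=k$, and let $\rho_i=\delta_k$ when $t_i\in[k,k+1)$. The speed bound and convexity give
$$\operatorname{dist}(x,K_{i+1})\le\rho_i\quad(x\in K_i),\qquad\sum_i\rho_i^2=\sum_kL_k\delta_k\le1. \tag{11}$$

**Lemma 8.** *Let $B\in\mathcal B$, and let $\xi_i\in K_i$ satisfy (6) with summable $\varepsilon_i\ge0$.*

*(i) There is $k_B$, depending only on $B$, such that for $l>k\ge k_B$ and $r\in[0,1]$,*
$$\big|\xi_{i(l)}-r\chi_k(B)\cdots\chi_{l-1}(B)f_l\big|_B^2\le|\xi_{i(k)}-rf_k|_B^2+M\Big(2^{-k}+\sum_{i\ge i(k)}\varepsilon_i\Big).$$

*(ii) $\operatorname{dist}(\xi_{i(l)},[0,1]f_l)\to0$ as $l\to\infty$.*

**Proof.** Choose $k_B\ge2$ with $B\in\mathcal A_k$ for all $k\ge k_B$. Inequality (6) also holds for $|\cdot|_B$, with errors $M\varepsilon_i$.

(i) Let $z$ be the stage-$k$ curve with data $(B,r)$. By (3), replacing $[\cdot,\cdot]_B$ with $(\cdot,\cdot)_B$ in Lemma 7 costs at most $ML_k\delta_k$. Restoring a discarded probe part, whose norm is at most $\delta_k$, costs at most $ML_k\delta_k$ as well. Passing to the closed convex hull gives, for almost every $t$,
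$$(\dot z(t),w-z(t))_B\ge-M2^{-k},\qquad w\in K(t).$$
For $t\in[t_i,t_{i+1}]\subset[k,k+1]$, the point $\xi_i$ is within $\delta_k$ of $K(t)$ by (11). The same bound therefore holds for $w=\xi_i$, with a larger $M$. Apply (6) at $z(t_{i+1})$ and integrate:
$$\begin{aligned}|\xi_{i+1}-z(t_{i+1})|_B^2&\le|\xi_i-z(t_{i+1})|_B^2+M\varepsilon_i\\&\le|\xi_i-z(t_i)|_B^2+M2^{-k}(t_{i+1}-t_i)+M\varepsilon_i .\end{aligned}$$
Sum over the stage, use (10), and repeat in the following stages.

(ii) Fix a large $l$. Put $Z_l=Y_l+\mathbb Rf_l$, and let $\Pi$ be the $(\cdot,\cdot)_B$-orthogonal projection onto $Z_l$. For $i\le i(l)$, let $K_i'$ be the closed convex hull of the curve values at times in $[t_i,l]$. Then
$$K_i'\subset K_i\cap Z_l,\qquad K'_{i(l)}=[0,1]f_l,$$
and, for $i<i(l)$, every point of $K_i'$ is within $\rho_i$ of $K_{i+1}'$.

A curve value at a time greater than $l$ can be written as $w=\lambda f_l+w'+\zeta_w$, where
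$$\lambda\in[0,1],\quad w'\in X_l,\quad w'\perp f_l,\quad\|w'\|\le1,\quad\|\zeta_w\|\le\delta_{l-1}.$$
For $y\in Y_l$ and $\mu\in\mathbb R$, (3) gives
$$|(w',y+\mu f_l)_B|\le\delta_l(\|y\|+|\mu|),$$
$$|y+\mu f_l|_B^2\ge|y|_B^2+(1-\delta_l)\mu^2-2\delta_l|\mu|\|y\|\ge M^{-1}(\|y\|+|\mu|)^2,$$
the last step because $l$ is large. Hence $|\Pi w'|_B\le M\delta_l$ and $|\Pi w-\lambda f_l|_B\le M\delta_{l-1}$.

Let $i<i(l)$. Since $\Pi$ fixes $K_i'$, convexity shows that $\Pi\xi_i$ is within $M\delta_{l-1}\le M\rho_i$ of $K_i'$. There is thus $z\in K_{i+1}'$ with $|\Pi\xi_i-z|_B\le M\rho_i$. Measuring distances in $|\cdot|_B$, we obtain from (6) and Pythagoras' theorem
$$\begin{aligned}\operatorname{dist}(\xi_{i+1},Z_l)^2\le\operatorname{dist}(\xi_{i+1},K_{i+1}')^2&\le|\xi_i-z|_B^2+M\varepsilon_i\\&\le\operatorname{dist}(\xi_i,Z_l)^2+M(\rho_i^2+\varepsilon_i).\end{aligned}$$
Consequently, for $1\le i_0<i(l)$,
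$$\operatorname{dist}(\xi_{i(l)},[0,1]f_l)^2\le\operatorname{dist}(\xi_{i_0},Z_l)^2+M\sum_{i\ge i_0}(\rho_i^2+\varepsilon_i).$$
The spaces $Z_l$ increase, and the closure of their union contains $K_0$. Let $l\to\infty$ and then $i_0\to\infty$. □

**Theorem 1.** *Assume (P₁). There are a bounded closed convex set $C\subset H$ and a closed half-space $Q$ such that the SFP with $A=I$ has $\Omega=\{0\}$ and the following holds. For every $B\in\mathcal B$ and every version of Algorithm 1 satisfying (P₂)–(P₃), all orbits converge weakly to $0$, and:*

*(i) if $B\notin\mathcal F$, then $x_n\to0$ for all $x_0,x_1\in H$;*

*(ii) if $B\in\mathcal F$, there is an open ball $V$ such that $\lim\|x_n\|_B>0$ whenever $x_0,x_1\in V$.*

**Proof.** Apply Lemma 5 to the sets $K_i$ just constructed. Lemma 4 gives weak convergence and the existence of $\lim|x_n|_B$. This limit equals $\lim_l|\xi_{i(l)}|_B$, because $\xi_i-x_{n_i}\to0$. Also $|f_l|_B\to1$ by (3).

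(i) By Lemma 8(ii), there are $r_k\in[0,1]$ with $\xi_{i(k)}-r_kf_k\to0$. Let $l\to\infty$ in Lemma 8(i). By Lemma 6(ii),
$$\lim_n|x_n|_B^2\le|\xi_{i(k)}-r_kf_k|_B^2+M\Big(2^{-k}+\sum_{i\ge i(k)}\varepsilon_i\Big).$$
The right side tends to $0$ as $k\to\infty$.

(ii) Consider initial points of norm at most $2$. This fixes $M$ and $(\varepsilon_i)$. By Lemma 6(i), for large $k$ we have $\chi_l(B)=1$ for all $l\ge k$. Suppose that $x_0,x_1$ lie within $\varrho\le1$ of $f_k$. Applying (7) at $z=f_k$ and Lemma 8(i) with $r=1$ gives
$$|\xi_{i(l)}-f_l|_B^2\le M\Big(\varrho^2+2^{-i(k)}+2^{-k}+\sum_{i\ge i(k)}\varepsilon_i\Big),\qquad l>k.$$
For large $k$ and small $\varrho$, the right side is at most $\frac14$. Then $\lim|x_n|_B\ge\frac12$. □

For a given SFP, call $B\in\mathcal P$ *failing* if some orbit of (1) does not converge strongly. We show that the $F_\sigma$ hypothesis cannot be weakened.

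**Theorem 2.** *Let $H$ be separable. For every SFP with $A\ne0$ and $\Omega\ne\emptyset$, the failing preconditioners form an $F_\sigma$ subset of $\mathcal P$. Consequently, for $\mathcal B$ as in (P₁), a subset of $\mathcal B$ is the set of failing members of $\mathcal B$ for some such SFP if and only if it is $F_\sigma$ in $\mathcal B$.*

**Proof.** Write (1) as $x_{n+1}=S_Bx_n$. For $d=\nabla U(x)-\nabla U(y)$, firm nonexpansiveness of $I-P_Q$ gives $\langle d,x-y\rangle\ge\|d\|^2/\|A\|^2$. Hence
$$\|S_Bx-S_By\|_B^2\le\|x-y\|_B^2-\frac{2\Gamma_B\|d\|^2}{\|A\|^2}+\frac{\Gamma_B^2\|d\|^2}{\kappa_{\min}(B)}\le\|x-y\|_B^2 .$$
The fixed points of $S_B$ are the minimizers of $U$ on $C$, that is, the points of $\Omega$. Put
$$\Phi(B,x)=\inf_{n\ge0}\ \inf_{z\in\Omega}\|S_B^nx-z\|_B .$$
If the orbit of $x$ converges strongly, its limit is a fixed point, so $\Phi(B,x)=0$. Conversely, if $\Phi(B,x)=0$, the orbit is Cauchy, since its distance to each $z\in\Omega$ is non-increasing.

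For $p=P_C^Bx$ and $p'=P_C^{B'}x$, Lemma 1 gives
$$\|p'-p\|_{B'}^2\le\langle(B'-B)(x-p),p'-p\rangle,$$
and therefore $\kappa_{\min}(B')\|p'-p\|\le\|B'-B\|\|x-p\|$. Together with nonexpansiveness, this shows that $(B,x)\mapsto S_Bx$ is continuous. Thus $\Phi$ is upper semicontinuous in $B$. It is also Lipschitz in $x$ for each $B$.

If $\Delta$ is a countable dense subset of $H$, the failing set is therefore
$$\bigcup_{x\in\Delta}\ \bigcup_{m\ge1}\{B\in\mathcal P:\Phi(B,x)\ge1/m\},$$
which is $F_\sigma$. The remaining assertion follows from Theorem 1. □

## 4. Examples

Weak and strong convergence coincide in finite dimensions, so our illustrations are exact rather than numerical.

**Example 1 (two preconditioners).** Let $B_0,B_1\in\mathcal P$ be non-proportional. Apply Theorem 1 with $\mathcal B=\{B_0,B_1\}$ and $\mathcal F=\{B_0\}$. On the resulting SFP, schemes (1) and (2), under (P₂)–(P₃), always converge strongly with $B_1$, but not with $B_0$. If instead $B_1=cB_0$, then $S_{B_1}=S_{B_0}$. The class of problems on which (1) converges strongly from every point therefore determines $B$ up to a scalar.

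**Example 2 (rank-one perturbations).** Fix a unit vector $p$, and put
$$B_\mu=I+\mu\langle\cdot,p\rangle p,\qquad\mu>-1 .$$
This family is σ-compact and pairwise non-proportional. Hence there is a single SFP on which Algorithm 1, under (P₂)–(P₃), converges strongly from all initial points **exactly when $\mu$ is irrational**. On other problems this happens exactly when $\mu\ne0$, or exactly when $\mu=0$.

In a separable space, however, no consistent SFP makes (1) strongly convergent exactly for rational $\mu$. This follows from Theorem 2, because the irrational numbers in an interval do not form an $F_\sigma$ set.

**Remark 2.** For our half-space $Q$, take $\Gamma_n=1/\langle B^{-1}e_0,e_0\rangle$, $\gamma_n=0$ and no inertia. Algorithm 1 becomes $x_{n+1}=P_C^BP_Q^Bx_n$. Theorem 1 therefore also applies to alternating projections between two fixed convex sets, computed in different equivalent inner products.

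## 5. Conclusions

Strong convergence of pre-conditioning CQ algorithms can depend on the preconditioner, with or without double inertia and self-updated stepsizes. On a σ-compact family of pairwise non-proportional preconditioners, every $F_\sigma$ failure set occurs. For scheme (1) in a separable space, these are the only ones. Our set $C$ depends on the chosen family, and $B$ stays fixed during the iteration. We have not determined which scale-invariant $F_\sigma$ subsets of the whole cone $\mathcal P$ are failure sets.
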